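# The Interaction Order of Q-Functions for Arbitrary Policies in Factored Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning with combinatorial actions often models the Q-function as a sum with one term per action group. Earlier work justifies this model for policies that control each latent component separately, and Ehrlichman et al. (2026) state that it is exact for every policy. We show that this statement is false and determine what does hold for every policy. Each group has an *influence* $\eta_k\in[0,1]$, the strong data-processing constant of its effect on the next state. Under weaker hypotheses than theirs, we (i) write every Q-function exactly as an average over random sets of groups that contain group $k$ with probability $\eta_k$, and (ii) bound the uniform error of dropping all interactions above any order. Lower bounds, valid for every factored transition kernel, match the resulting order up to a universal factor at every accuracy. For decompositions whose terms are not exponentially large, the order has a sharp threshold at $\sum_k\eta_k$.

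**Keywords:** Reinforcement Learning, Factored Action Spaces, Strong Data Processing

## 1. Introduction

In applications of offline reinforcement learning (RL) such as healthcare and multi-agent control, an action combines many sub-actions. A table of Q-values then has exponentially many entries per state, and a limited dataset covers few of them.

A common remedy is to write the Q-function as a sum over groups of sub-actions. Tang et al. (2022) prove that this is exact when the transitions, the reward and the policy all split along the same latent components. The main theorem of Ehrlichman et al. (2026) removes the condition on the policy. It asserts that every policy shares its Q-function with a factored policy, and that this Q-function is additive. Such a result is desirable, since neither a clinician's policy nor a learned one need respect a hidden factorization.

The additive part of the assertion fails. A policy can read one latent component and act on another, which makes otherwise independent treatments interact. We therefore ask how many groups must be allowed to interact. The answer depends on how much information the actions pass to the next state, because later decisions can react to an action only through that state.

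We make three contributions. **(1)** We prove that a factored policy with the same Q-function exists in every MDP, and we replace the additive formula by an exact decomposition that holds for all policies. The decomposition permits coupled latent states, overlapping groups, shared noise and non-invertible observations (Theorem 1). **(2)** We prove lower bounds for every factored kernel. They characterize exact additivity, determine the required order up to a constant factor, and establish a sharp threshold (Theorem 2 and Corollary 1). **(3)** We show that a small, randomly chosen set of interaction terms suffices (Corollary 2).

## 2. Related Work

Several papers give conditions for additive Q-functions. Tang et al. (2022) require a product of local policies, and Lee et al. (2025) study when projected Q-functions are unbiased. Chen and Peng (2025) show that a given policy admits a decomposition into local Q-functions for all rewards exactly when its transition matrix is separable. They bound the error by a measure of that policy's entanglement. Lu et al. (2024) bound the loss from approximating the kernel by a factored one. In contrast, our bounds hold for all policies and all interaction orders. Higher-order terms appear in coordination graphs (Guestrin et al., 2001) and action hypergraphs (Tavakoli et al., 2021), and Zhan et al. (2024) show that low order limits the effect of distribution shift. These works choose or assume the order, whereas we derive it from the dynamics.

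Our tools come from information theory. Polyanskiy and Wu (2017) show that a product of channels is dominated, in the less-noisy order, by a product of erasure channels. Makur and Polyanskiy (2018) characterize this order by the $\chi^2$-divergence. Variance-dominating lifts appear as an equivalent form of such orders in the quantum literature; see Hirche (2026). Lemma A2, which drives our upper bound, is a form of this known comparison, and we include a direct proof.

Our lower bounds use the duality between approximate degree and bounded indistinguishability (Bogdanov et al., 2016) and coset coding (Ozarow and Wyner, 1984). The closest precedent for the threshold is Goldfeld et al. (2016), who find the secrecy capacity of a fixed memoryless channel against an observer of a chosen subset of inputs. We borrow their random code and their truncation of likelihood ratios. Our setting also requires uniformity over unequal and arbitrarily weak channels, and control of approximations whose active terms vary with the action.

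## 3. Preliminaries

**Problem setup.** We study finite MDPs with states $\mathcal S$, actions $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_{D_a}$, reward $r$, discount $\gamma\in(0,1]$ and horizon $H$. Policies are Markov and may be randomized and time-dependent. With $V_H^\pi=0$ and $S'$ the next state,
$$Q_t^\pi(s,a)=r(s,a)+\gamma\,\mathbb E[V^\pi_{t+1}(S')\mid s,a],\qquad V_t^\pi(s)=\sum_a\pi_t(a|s)Q_t^\pi(s,a).$$

Let $G_a=\{g_1,\dots,g_K\}$ be a family of groups of sub-actions. We write $a^k$ for the restriction of $a$ to $g_k$, and $a^J=(a^k)_{k\in J}$. When $G_a$ is a partition, $\Pi(G_a)$ denotes the policies of the form $\prod_k\pi_{t,k}(a^k|s)$. A policy is *fully factored* if it is a product over single sub-actions. Such a policy lies in every class $\Pi(G_a)$.

**Causal structure of the MDP.** Ehrlichman et al. (2026) use the following model.

**Definition 1** *[MDP factorization] The groups form a partition, the state is an invertible function of a latent vector $(z^1,\dots,z^K)$, and*
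$$p(s'|s,a)=\prod_kp_k(z'^k|z^k,a^k),\qquad r(s,a)=\sum_kr_k(z^k,a^k).$$

Our upper bounds need less.

**Assumption 1** *[Independent action effects] The groups may overlap, and $r(s,a)=\sum_kr_k(s,a^k)$. The next state is generated through finitely valued variables as follows:*

*(i) shared noise $U$ is drawn from a law that depends only on $s$;*

*(ii) the latents $Z^k\sim p_k(\cdot|s,U,a^k)$ are drawn independently;*

*(iii) $S'$ is drawn from a law that depends only on $(s,U,Z)$.*

Our lower bounds require that a policy can see the latents.

**Assumption 2** *[Recoverable latents] Assumption 1 holds, the groups form a partition, $U$ is constant, and $S'$ is an injective function of $Z$.*

Definition 1 implies both assumptions, so all our bounds apply to it.

**Influence of a group.** For distributions $P_0,P_1$ and $\lambda\in(0,1)$, put $P_\lambda=(1-\lambda)P_0+\lambda P_1$ and
$$L_\lambda(P_0,P_1)=\lambda(1-\lambda)\sum_{z:P_\lambda(z)>0}\frac{(P_1(z)-P_0(z))^2}{P_\lambda(z)}.$$
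The *influence* of group $k$ at state $s$ is
$$\eta_k=\max_{u,x,y}\ \sup_\lambda L_\lambda\big(p_k(\cdot|s,u,x),\,p_k(\cdot|s,u,y)\big)\in[0,1].$$
It vanishes exactly when $a^k$ has no effect on $Z^k$. For constant $U$, it is the Kullback–Leibler strong data-processing constant of $p_k$ (Polyanskiy and Wu, 2017; Ordentlich and Polyanskiy, 2022). We use only the formula above.

Let $\mathcal J\subseteq\{1,\dots,K\}$ contain each $k$ independently with probability $\eta_k$. We set
$$w_J=\Pr[\mathcal J=J],\qquad N=|\mathcal J|,\qquad I=\mathbb EN=\sum_k\eta_k,$$
and suppress the dependence on $s$.

**Interaction order.** A function has *order at most $d$* if it can be written as $F(a)=\sum_{|J|\le d}F_J(a^J)$. Order one means additive. The *mass* of this representation is $\max_a\sum_{|J|\ge2}|F_J(a^J)|$.

For $d\ge1$, let $\mathrm{err}^B_d(h)$ be the infimum of $\|h-F\|_\infty$ over representations of order at most $d$ and mass at most $B$. We write $\mathrm{err}_d$ when the mass is unrestricted.

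## 4. Theory

We address two questions. **(1)** What decomposition holds for every policy? **(2)** Can its interaction order be reduced? All proofs not given here are in Appendix A.

### 4.1. The additive decomposition can fail

Theorem 1 of Ehrlichman et al. (2026) states that, under Definition 1, each policy $\pi$ has a counterpart $\pi'\in\Pi(G_a)$ with $Q^\pi(s,a)=Q^{\pi'}(s,a)=\sum_kq_k(s,a^k)$.

**Proposition 1** *There is an MDP satisfying Definition 1 and a deterministic policy whose Q-function is not additive.*

**Proof** Take two binary latents and two binary sub-actions, with $z'^k=a^k$, reward $z^1+z^2$ and $H\ge3$. Let $\pi(z)=(z^1z^2,0)$. After action $a$, the states are $a$, then $(a^1a^2,0)$, and then $(0,0)$ forever. Hence
$$Q_0^\pi(z,a)=z^1+z^2+\gamma(a^1+a^2)+\gamma^2a^1a^2.$$
Its mixed difference in $(a^1,a^2)$ is $\gamma^2$, while that of an additive function is zero. ■

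The gap in the published induction is that its marginal policy for one group depends on the previous state and action of the other group. The conclusion for *optimal* policies remains correct, since under Definition 1 each component can be optimized separately.

### 4.2. Q-functions decompose over random sets of groups

We measure errors against the non-additive part of the next value:
$$W=W_t^\pi(s)=\min_{v_1,\dots,v_K}\ \max_{u,z}\Big|\mathbb E[V^\pi_{t+1}(S')\mid s,u,z]-\sum_kv_k(u,z^k)\Big|.$$
For every policy, $W$ is at most half the range of $V^\pi_{t+1}$.

**Theorem 1** *Let $\pi$ be any policy.*

*(a) In every MDP, some fully factored policy $\pi'$ satisfies $Q^{\pi'}=Q^\pi$.*

*(b) Under Assumption 1, for each $t$ and $s$ there are functions $q_J$ such that, for all $a$,*
$$Q_t^\pi(s,a)=Q_t^{\pi'}(s,a)=\sum_kr_k(s,a^k)+\gamma\sum_Jw_J\,q_J(a^J),$$
$$\operatorname{Var}\big(q_{\mathcal J}(a^{\mathcal J})\big)\le\operatorname{Var}\big(V^\pi_{t+1}(S')\mid s,a\big).$$

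*(c) Under Assumption 1, for each $t$, $s$ and $d\ge1$,*
$$\mathrm{err}_d^{\gamma W}\big(Q_t^\pi(s,\cdot)\big)\le\gamma W\sqrt{\Pr[N>d]}.$$

The variance bound gives part (b) its content. An observer who sees only the groups in $\mathcal J$ can estimate the Q-value without bias, with no more variance than a one-sample Bellman backup. The weights $w_J$ depend on neither the policy nor the reward.

Part (c) contains the known exact cases. Under Definition 1, a product of local policies $\pi_{t,k}(a^k|z^k)$ has $W=0$, as does an optimal policy, so their Q-functions are additive. For every other policy, the additive error is at most $\gamma W(\sum_{j<k}\eta_j\eta_k)^{1/2}$.

### 4.3. The influences determine the interaction order

A policy can create interactions only if its next action matters. For $t\le H-2$, we measure this by
$$\Delta=\tfrac12\min_{s'}\Big(\max_aQ^*_{t+1}(s',a)-\min_aQ^*_{t+1}(s',a)\Big).$$

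**Theorem 2** *Suppose Assumption 2 holds. Fix $s$ and $t\le H-2$ with $\Delta>0$.*

*(a) For every $d\ge1$,*
$$\sup_\pi\mathrm{err}_d\big(Q_t^\pi(s,\cdot)\big)\ge\gamma\Delta\max\Big\{(2e)^{-(d+1)}\Pr[N>d],\ \tfrac12\Pr[N\ge200(d+1)]\Big\}.$$

*(b) For each $\delta\in(0,1)$ there are $c>0$ and $I_0$, depending only on $\delta$, with the following property. If $I\ge I_0$, $1\le d\le(1-\delta)I$ and $B=\gamma\Delta e^{cI}$, then*
$$\sup_\pi\mathrm{err}_d^B\big(Q_t^\pi(s,\cdot)\big)\ge\gamma\Delta\,(1-e^{-cI}).$$

These bounds hold in each given MDP, and their constants do not depend on $K$, the alphabets or the kernels. By Theorem 1(a), they also hold when $\pi$ ranges over $\Pi(G_a)$ only.

**Corollary 1** *In the setting of Theorem 2, let $\overline W=\sup_\pi W_t^\pi(s)$.*

*(i) **Exact order.** Every $Q_t^\pi(s,\cdot)$ has order at most $d$ if and only if at most $d$ groups have positive influence at $s$.*

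*(ii) **Approximate order.** For $0<\epsilon\le1/4$, let $n_\epsilon=\min\{n:\Pr[N\ge n]\le\epsilon\}$. Order $2n_\epsilon$ achieves error $\gamma\overline W\epsilon$ for all policies. Any order that achieves error $\gamma\Delta\epsilon$ for all policies is at least $n_\epsilon/800$.*

*(iii) **Sharp threshold.** Any order $d\ge(1+\delta)I$ achieves error $\gamma\overline We^{-\delta^2I/6}$ for all policies, with mass at most $\gamma\overline W$. For $I\ge I_0$, any order $d\le(1-\delta)I$ has worst-case error at least $\gamma\Delta(1-e^{-cI})$, even with mass $\gamma\Delta e^{cI}$.*

In particular, the additive formula holds at $(t,s)$ for all policies exactly when at most one group affects the transition from $s$.

The upper and lower bounds use different value scales, $\overline W$ and $\Delta$. If $t=H-2$ and the reward depends only on the action, then $\overline W\le\Delta$, so both bounds hold with the scale $\Delta$. In that case an additive function already achieves error $\gamma\Delta$, and part (iii) says that interactions below the threshold give asymptotically no gain.

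## 5. Approach

There are $\binom Kd$ possible interaction terms of order $d$. Because Theorem 1 expresses the Q-function as an expectation, we can sample the terms instead, following Maurey's empirical method.

In this section, define $\mathcal J$ and $N$ using $\max_s\eta_k(s)$ in place of $\eta_k$. Draw independent copies $J_1,\dots,J_M$ of $\mathcal J$, and use the architecture
$$F_t(s,a)=\sum_kF_{t,k}(s,a^k)+\sum_{m:\,|J_m|\le d}F'_{t,m}(s,a^{J_m}).\tag{1}$$

**Corollary 2** *Suppose Assumption 1 holds. Let $\epsilon,\beta\in(0,1)$, $\Pr[N>d]\le\epsilon^2$ and $M\ge4\epsilon^{-2}\ln(2H|\mathcal S||\mathcal A|/\beta)$. Fix a policy $\pi$ and put $W^\pi=\max_{t,s}W_t^\pi(s)$. With probability at least $1-\beta$, some $F$ of the form (1) satisfies $\|F-Q^\pi\|_\infty\le3\gamma W^\pi\epsilon$. If $Q^\pi=Q^*$, the policy that is greedy for $F$ loses at most $6HW^\pi\epsilon$.*

The number of interaction terms is logarithmic in the number of state–action pairs. The last statement is useful when the latents are coupled through the state, since $Q^*$ then need not be additive.

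## 6. Examples

### 6.1. Many weak treatments

Let $z^k,a^k\in\{\pm1\}$ and $p_k(z'^k|z^k,a^k)=(1+\rho a^kz'^k)/2$, where $0<\rho<1$ and $K\ge2$. Take $r=\frac1K\sum_ka^k$, $H=2$, $\gamma=1$ and $t=0$. Then $\eta_k=\rho^2$ and $\overline W\le\Delta=1$.

Each latent copies its sub-action with probability $\rho$ and is otherwise uniform, so a coupling argument would give order about $K\rho$. Corollary 1 places the threshold at $K\rho^2$. The additive error is at most $K\rho^2/\sqrt2$ for every policy.

The constant in Theorem 1(c) is optimal. If every sub-action is set to $\prod_jz^j$, then $Q_0^\pi=r+\rho^K\prod_ka^k$. Since parity is orthogonal to all functions of lower order, the error at order $K-1$ is exactly $\rho^K=\sqrt{\Pr[N>K-1]}$.

This example also shows that Theorem 2(b) needs its restriction on mass.

**Proposition 2** *In this MDP, for every policy and every integer $\ell\ge1$,*
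$$\mathrm{err}_{2\ell}\big(Q_0^\pi(s,\cdot)\big)\le2\Pr\Big[\mathrm{Bin}\Big(K,\tfrac{1-\sqrt{1-\rho^2}}2\Big)>\ell\Big]^{1/2}.$$

With unrestricted mass, an order slightly above $K(1-\sqrt{1-\rho^2})$ therefore suffices as $K\to\infty$. This is less than $K\rho^2$.

### 6.2. Blood pressure simulator

Consider the simulator of Ehrlichman et al. (2026) at the state where all three latents equal 2. Any two distinct transition laws of a group share exactly one outcome. If they give it probabilities $p$ and $p'$, identity (2) below yields $\sup_\lambda L_\lambda=1-\min(p,p')$. The influences are therefore $0.7$, $0.8$ and $0.9$. With a few strong treatments, as here, Theorem 1(c) gives little reduction in order for arbitrary policies.

## 7. Conclusion

We replaced the additive formula for arbitrary policies by an exact decomposition under weaker hypotheses. The interaction order it requires is optimal up to a universal factor for every factored kernel, and asymptotically exact unless exponentially large terms are allowed. Our results concern representation error, and we do not claim a sample complexity bound. The exact threshold for unrestricted mass remains open.

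## Appendix A. Detailed Theoretical Analyses

### A.1. Background on Influences

Write $\mathrm{BC}(P_0,P_1)=\sum_z\sqrt{P_0(z)P_1(z)}$. This quantity is multiplicative over product measures, and total variation satisfies $\mathrm{TV}\ge1-\mathrm{BC}$.

**Lemma A1** *The function $\lambda\mapsto L_\lambda(P_0,P_1)$ is concave and takes values in $[0,1]$. Moreover, $\mathrm{BC}(P_0,P_1)^2\le1-L_\lambda(P_0,P_1)$.*

**Proof** Pointwise, $P_\lambda P_{1-\lambda}=\lambda(1-\lambda)(P_1-P_0)^2+P_0P_1$. Dividing by $P_\lambda$ and summing gives
$$1-L_\lambda=\sum_z\frac{P_0(z)P_1(z)}{P_\lambda(z)}.\tag{2}$$
Each summand is nonnegative and convex in $\lambda$. Cauchy–Schwarz gives $\mathrm{BC}^2\le(1-L_\lambda)\sum_zP_\lambda(z)=1-L_\lambda$. ■

We also use two tail bounds, for positive integers $i$ and $j$:
$$\Pr[N\ge i+j]\le\Pr[N\ge i]\Pr[N\ge j],\qquad\Pr[N\ge j]\le\frac{I^j}{j!}\le\Big(\frac{eI}j\Big)^j.\tag{3}$$
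For the first, reveal the groups in order until $i$ members of $\mathcal J$ have appeared. The remaining groups then contain $j$ members with conditional probability at most $\Pr[N\ge j]$. The second is a union bound over sets of size $j$.

### A.2. Decomposing Value Functions

**Lemma A2** *Let $Z^k\sim p_k(\cdot|x^k)$ be independent, with finite input and output sets. Suppose $\eta_k\in[0,1]$ bounds $L_\lambda$ for all $\lambda$ and all pairs of laws $p_k(\cdot|x),p_k(\cdot|y)$. Then for every function $f$ there are functions $h_J$ such that, for all inputs $x=(x^1,\dots,x^K)$,*
$$\mathbb E\,h_{\mathcal J}(x^{\mathcal J})=\mathbb E[f(Z)\mid x],\qquad\mathbb E\,h_{\mathcal J}(x^{\mathcal J})^2\le\mathbb E[f(Z)^2\mid x].$$

**Proof sketch.** For one coordinate, we find a single value to report when the input is hidden that is close to every conditional mean. We then treat the coordinates one at a time.

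**Proof**

**Step 1.** Let $K=1$ and $0<\eta<1$. Let $m_x$ and $\sigma_x$ be the mean and standard deviation of $f$ under input $x$. Fix two inputs, labelled $0$ and $1$, with output laws $P_0$ and $P_1$. Since $m_1-m_0=\sum_z(P_1-P_0)(f-\mathbb E_{P_\lambda}f)$, Cauchy–Schwarz gives
$$\lambda(1-\lambda)(m_1-m_0)^2\le\eta\operatorname{Var}_{P_\lambda}f=\eta\big[(1-\lambda)\sigma_0^2+\lambda\sigma_1^2+\lambda(1-\lambda)(m_1-m_0)^2\big].$$
Therefore $(1-\eta)(m_1-m_0)^2\le\eta\,[\sigma_0^2/\lambda+\sigma_1^2/(1-\lambda)]$. The infimum of the bracket over $\lambda$ is $(\sigma_0+\sigma_1)^2$. With $\kappa=\sqrt{\eta/(1-\eta)}$, we obtain $|m_1-m_0|\le\kappa(\sigma_0+\sigma_1)$.

**Step 2.** By Step 1, the intervals $[m_x-\kappa\sigma_x,m_x+\kappa\sigma_x]$ meet pairwise. They therefore have a common point $m_*$. Put
$$h_\emptyset=m_*,\qquad h_{\{1\}}(x)=m_*+(m_x-m_*)/\eta.$$
Then $h_{\mathcal J}$ has mean $m_x$ and variance $(m_x-m_*)^2/\kappa^2\le\sigma_x^2$. If $\eta=0$, then $m_x$ is constant and we take $h_\emptyset=m_x$. If $\eta=1$, we take $h_{\{1\}}(x)=m_x$.

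**Step 3.** For general $K$, take $\mathcal J$ independent of $Z$. Let $Y^k=x^k$ if $k\in\mathcal J$, and let $Y^k$ be a blank symbol otherwise. Starting from $f_0=f$, we construct functions $f_k(y^1,\dots,y^k,z^{k+1},\dots,z^K)$. To obtain $f_k$, apply Step 2 to the $k$th argument of $f_{k-1}$, separately for each value of the other arguments.

For every $x$, the arguments are independent. Each replacement thus preserves the mean and does not increase the second moment. Finally, $f_K(Y)$ is a function of $(\mathcal J,x^{\mathcal J})$, and this defines $h_J$. ■

**Proof of Theorem 1**

**Proof of part (a).** Fix $t$ and $s$. Walk from a minimizer of $Q_t^\pi(s,\cdot)$ to a maximizer, changing one sub-action at a time. The number $V_t^\pi(s)$ lies between the two extreme values. Hence it is the mean of $Q_t^\pi(s,\cdot)$ under a mixture of at most two consecutive actions of the walk.

Let $\pi'_t(\cdot|s)$ be this mixture. It randomizes at most one sub-action, so it is a product distribution. If $V^{\pi'}_{t+1}=V^\pi_{t+1}$, then $Q_t^{\pi'}=Q_t^\pi$, and so $V_t^{\pi'}=V_t^\pi$. Backward induction gives the claim.

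**Proof of part (b).** For each $u$, apply Lemma A2 to $f_u(z)=\mathbb E[V^\pi_{t+1}(S')\mid s,u,z]$ with the kernels $p_k(\cdot|s,u,\cdot)$. Call the resulting functions $h_J^u$ and set $q_J=\mathbb E_Uh_J^U$. The lemma holds for all inputs, so we may put $x^k=a^k$ even when groups overlap.

The mean of $q_{\mathcal J}(a^{\mathcal J})$ is $\mathbb E[V^\pi_{t+1}(S')\mid s,a]$, which gives the identity. Jensen's inequality and the lemma give
$$\mathbb E\,q_{\mathcal J}(a^{\mathcal J})^2\le\mathbb E[f_U(Z)^2\mid s,a]\le\mathbb E[V^\pi_{t+1}(S')^2\mid s,a].$$
Since the means agree, the variance bound follows.

**Proof of part (c).** Let $v_1,\dots,v_K$ attain the minimum that defines $W$. Repeat part (b) with $f_u(z)-\sum_kv_k(u,z^k)$, which is bounded by $W$ in absolute value. The expectation of $v_k(U,Z^k)$ depends on $a$ only through $a^k$. We therefore obtain an additive $G$ and functions $h_J$ with
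$$Q_t^\pi(s,a)=G(a)+\gamma\sum_Jw_Jh_J(a^J),\qquad\sum_Jw_Jh_J(a^J)^2\le W^2.\tag{4}$$
Drop the terms with $|J|>d$. By Cauchy–Schwarz, the error is at most $\gamma W\sqrt{\Pr[N>d]}$, and the remaining mass is at most $\gamma W$. ■

### A.3. Lower Bounds at Every Order

Assume the setting of Theorem 2, and write $Tf(a)=\mathbb E[f(Z)\mid s,a]$.

**Lemma A3** *For every $f$ with $|f|\le1$ and every $B\in[0,\infty]$,*
$$\sup_\pi\mathrm{err}_d^{\gamma\Delta B}\big(Q_t^\pi(s,\cdot)\big)\ge\gamma\Delta\,\mathrm{err}_d^B(Tf).$$

**Proof** Define policies $\pi_+$ and $\pi_-$ that act optimally from time $t+2$ on. At time $t+1$, in the state $s'$ with latent $z$, they mix a best and a worst action. Choose the mixtures so that $V_{t+1}^{\pi_\pm}(s')$ equals the midpoint of the range of $Q^*_{t+1}(s',\cdot)$, plus or minus $\Delta f(z)$. The definition of $\Delta$ makes this possible. Then
$$Q_t^{\pi_+}(s,\cdot)-Q_t^{\pi_-}(s,\cdot)=2\gamma\Delta\,Tf.$$
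Suppose $F_\pm$ approximate these two Q-functions with error at most $\epsilon$ and mass at most $\gamma\Delta B$. Then $(F_+-F_-)/(2\gamma\Delta)$ approximates $Tf$ with error at most $\epsilon/(\gamma\Delta)$ and mass at most $B$. ■

**Reduction to binary groups.** Restricting the values of $a^k$ cannot increase $\mathrm{err}_d^B$. We therefore fix and ignore all groups with $\eta_k=0$. We restrict each other group to a pair of values, labelled $0$ and $1$, that attains the maximum defining $\eta_k$. By Lemma A1, its two output laws satisfy
$$\mathrm{BC}_k\le\sqrt{1-\eta_k}\le1-\eta_k/2.$$

**Proposition A1** *For every $d\ge1$, with $n=d+1$,*
$$\mathcal E:=\sup_{|f|\le1}\mathrm{err}_d(Tf)\ge\max\Big\{(2e)^{-n}\Pr[N\ge n],\ \tfrac12\Pr[N\ge200n]\Big\}.$$

**Proof sketch.** We construct two action distributions that agree on any $d$ groups but produce distinguishable latents. A parity over blocks handles small $I$, and a linear code handles large $I$.

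**Proof** For a signed measure $\nu$ on actions, let $\nu T$ be its image on latents. If $\|\nu\|_1\le1$ and $\nu$ annihilates all functions of order at most $d$, then $f=\operatorname{sign}(\nu T)$ shows that
$$\mathcal E\ge\|\nu T\|_1.\tag{5}$$

**Step 1.** Partition the groups into blocks $C_1,\dots,C_n$, and suppose first that none is empty. Let $\nu$ be the product over blocks of $\frac12(\delta_{\mathbf 1}-\delta_{\mathbf 0})$, where the point masses are at the two constant assignments of the block. Any $d$ groups miss some block, so (5) applies and gives
$$\mathcal E\ge\prod_{j=1}^n\Big(1-\prod_{k\in C_j}\mathrm{BC}_k\Big)\ge\prod_{j=1}^n\Big(1-\prod_{k\in C_j}(1-\eta_k/2)\Big).$$
This bound is trivially true if a block is empty.

Delete each member of $\mathcal J$ independently with probability $1/2$. The right side is the probability that the surviving set meets every block. Now average over a uniformly random assignment of groups to blocks. On the event $N\ge n$, the first $n$ members of $\mathcal J$ survive and fall in distinct blocks with probability $2^{-n}n!/n^n\ge(2e)^{-n}$. This proves the first bound.

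**Step 2.** If $I<64n$, then (3) gives
$$\Pr[N\ge200n]\le\Pr[N\ge n]\,(64e/199)^{199n}\le(2e)^{-n}\Pr[N\ge n].$$
The second bound then follows from the first.

**Step 3.** If $I\ge64n$, it suffices to prove $\mathcal E\ge1/2$. Greedily form $m=16n$ disjoint blocks, each with total influence in $[3,4)$. Identify $y\in\mathbb F_2^m$ with the action that assigns $y_j$ to every group of block $j$, and $0$ to all remaining groups. Since $e^{-3/2}<1/4$, the latent laws of $y$ and $y'$ have $\mathrm{BC}\le4^{-|y+y'|}$, where $|\cdot|$ is Hamming weight.

Choose $A\in\mathbb F_2^{m\times7n}$ and $b\in\mathbb F_2^m$ independently and uniformly. The probability that some nonempty set of at most $n$ rows of $A$ sums to zero is at most $(16e)^n2^{-7n}<0.35$. The variable $X=\sum_{y\in\mathbb F_2^{7n}}4^{-|b+Ay|}$ has mean $2^{7n}(5/8)^{16n}<0.07$. By Markov's inequality, we can fix $A$ and $b$ such that any $n$ rows are linearly independent and $X\le1/2$.

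For uniform $y$, let $\nu_0$ and $\nu_1$ be the laws of $Ay$ and $b+Ay$. Both are uniform on any $n$ coordinates, so $(\nu_0-\nu_1)/2$ annihilates functions of order at most $d$. Subadditivity of the square root gives
$$\mathrm{BC}(\nu_0T,\nu_1T)\le2^{-7n}\sum_{y,y'}4^{-|b+A(y+y')|}=X\le\tfrac12.$$
By (5), $\mathcal E\ge\mathrm{TV}(\nu_0T,\nu_1T)\ge1/2$. ■

Lemma A3 and Proposition A1 prove Theorem 2(a).

### A.4. The Sharp Threshold

**Proposition A2** *For each $\delta\in(0,1)$ there are $c>0$ and $I_0$, depending only on $\delta$, with the following property. If $I\ge I_0$ and $1\le d\le(1-\delta)I$, then some $f$ with $|f|\le1$ has $\mathrm{err}_d^B(Tf)\ge1-e^{-cI}$, where $B=e^{cI}$.*

**Proof sketch.** We construct many slightly biased action distributions and give each a sign. The full latent vector identifies the distribution, and hence its sign. Any $d$ groups reveal less information, so the signs cancel against each low-order term.

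**Proof** We keep the reduction to binary groups. Put
$$\alpha=1/\lceil13/\delta\rceil\le1/14,\qquad\theta=\alpha^2,\qquad c=\alpha^6/10.$$
Below, "large $I$" means larger than a constant that depends only on $\alpha$.

**Step 1: Base distribution.** For each $k$, some $\lambda_k\in\{\alpha,2\alpha,\dots,1-\alpha\}$ satisfies $\zeta_k:=L_{\lambda_k}\ge(1-2\alpha)\eta_k$, where $L$ is evaluated on the two laws of group $k$. To see this, round any $\lambda\le1/2$ up to a grid point $\lambda'$. Concavity and nonnegativity give $L_{\lambda'}\ge\frac{1-\lambda'}{1-\lambda}L_\lambda\ge(1-2\alpha)L_\lambda$. The case $\lambda>1/2$ is symmetric.

Set $I'=\sum_k\zeta_k$ and $\Gamma=\theta^2I'/2$. Then
$$(1-2\alpha)I\le I'\le I,\qquad d\le(1-11\alpha)I',\qquad\alpha^2\Gamma\ge4cI.\tag{6}$$

Let $\mu_0$ be the product law with $a^k\sim\mathrm{Bernoulli}(\lambda_k)$. Define
$$\phi_k(a^k)=\frac{a^k-\lambda_k}{\sqrt{\lambda_k(1-\lambda_k)}},\qquad\psi_k(z)=\mathbb E_{\mu_0}[\phi_k(a^k)\mid Z^k=z].$$
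Under $\mu_0$, both have mean zero and $\mathbb E\phi_k^2=1$. Bayes' rule gives $\psi_k=\sqrt{\lambda_k(1-\lambda_k)}\,(P_1-P_0)/P_{\lambda_k}$, so $\mathbb E\psi_k^2=\zeta_k$. Both functions are bounded in absolute value by $\alpha^{-1/2}$, and $\theta\alpha^{-1/2}\le\alpha/2$.

**Step 2: Codewords.** Partition the groups into $m\le2I'+1$ blocks of $\zeta$-weight at most one. Such a partition is obtained by merging blocks until no two have total weight at most one.

Let $M=\lceil e^{(1-6\alpha)\Gamma}\rceil$. Draw sign vectors $\xi^1,\dots,\xi^M$, indexed by groups, that are constant on blocks and otherwise independent and uniform. The squared block weights sum to at most $I'$. By Hoeffding's inequality, a given pair $i\ne j$ violates
$$\sum_k\zeta_k\xi_k^i\xi_k^j\le\alpha I'\tag{7}$$
with probability at most $e^{-\alpha^2I'/2}$. Since $M^2\le4e^{\alpha^4I'}$, for large $I$ we can fix vectors that satisfy (7) for all pairs. Define the product distributions
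$$\mu_i(a)=\mu_0(a)\prod_k\big(1+\theta\xi_k^i\phi_k(a^k)\big),\qquad i=1,\dots,M.$$

**Step 3: The latents identify the codeword.** Under $a\sim\mu_i$, the latents are independent, and $Z^k$ has density $1+\theta\xi_k^i\psi_k$ relative to its law under $\mu_0$. Let $X_j=\sum_k\xi_k^j\psi_k(Z^k)$. Its mean is $\theta I'$ if $j=i$, and is at most $\alpha\theta I'$ otherwise, by (7).

Its variance is at most $(1+\alpha/2)I'$, and its centered summands are bounded by $2\alpha^{-1/2}$. For $0<y\le1$, Bernstein's inequality therefore bounds the probability of each one-sided deviation of size $y\theta I'$ by $e^{-y^2\Gamma/(1+\alpha)}$.

Say that $Z$ *decodes to $j$* if $j$ is the only index with $X_j\ge(1-\alpha)\theta I'$. Use $y=\alpha$ for $j=i$, and $y=1-2\alpha$ for the other indices. Under $\mu_i$, the probability that $Z$ does not decode to $i$ is at most
$$e^{-\alpha^2\Gamma/2}+(M-1)e^{-(1-5\alpha)\Gamma}\le2e^{-\alpha^2\Gamma/2}.\tag{8}$$

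**Step 4: Signs.** For $|J|\le d$ and $x\in\{0,1\}^J$, write $\mu_i(x)$ for the probability that $a^J=x$, and put
$$\ell_i(J,x)=\frac{\mu_i(x)}{\mu_0(x)}=\prod_{k\in J}\big(1+\theta\xi_k^i\phi_k(x_k)\big),\qquad\bar\ell=\frac1M\sum_{i=1}^M\ell_i.$$
The vector $(\ell_1,\dots,\ell_M)$ is determined by the multiset of triples (block of $k$, $\lambda_k$, $x_k$) for $k\in J$. It thus takes at most $R=(2m/\alpha+1)^d$ values. Note that $\ln R\le I\ln((4I+2)/\alpha+1)$, whatever the size of $K$.

Let $\tau=e^{(1-7\alpha)\Gamma}$, and draw independent uniform signs $\sigma_1,\dots,\sigma_M$. We have $\sum_i\ell_i^2\mathbf 1[\ell_i\le\tau]\le\tau M\bar\ell$. By Hoeffding's inequality and a union bound over the $R$ vectors, we can fix signs such that, for all $(J,x)$,
$$\Big|\frac1M\sum_i\sigma_i\ell_i\mathbf 1[\ell_i\le\tau]\Big|\le\sqrt{\frac{2\tau\ln(4R)}M\,\bar\ell}\le e^{-\alpha^2\Gamma}\,\frac{1+\bar\ell}2.\tag{9}$$
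The last inequality holds for large $I$ because $\tau/M\le e^{-\alpha\Gamma}$.

Set $f(z)=\sigma_i$ if $z$ decodes to $i$, and $f(z)=0$ if $z$ decodes to no index. Put $\nu=\frac1M\sum_i\sigma_i\mu_i$. Then $\|\nu\|_1\le1$, and (6) and (8) give
$$\langle\nu,Tf\rangle\ge1-4e^{-2cI}.\tag{10}$$

**Step 5: The additive terms.** Let $F$ have order at most $d$ and mass at most $B$. We may assume $\|Tf-F\|_\infty\le1$. The additive part $G=\sum_kG_k(a^k)$ of $F$ then satisfies $\|G\|_\infty\le B+2$.

Rewrite $G$ as $\min G+\sum_k(G_k-\min G_k)$. The absolute values of these terms sum to at most $3(B+2)$. With this representation, $\sum_J|F_J(a^J)|\le B':=4B+6$ for every $a$, where the sum includes all orders. Hence every probability distribution $\mu$ on actions satisfies
$$\sum_{J,x}\mu(x)\,|F_J(x)|\le B'.\tag{11}$$

**Step 6: Low-order functions miss the sign.** Expand
$$\langle\nu,F\rangle=\sum_{J,x}F_J(x)\,\mu_0(x)\,\frac1M\sum_i\sigma_i\ell_i(J,x).$$
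The terms with $\ell_i\le\tau$ contribute at most $B'e^{-\alpha^2\Gamma}$ in absolute value. This follows from (9), and from (11) applied to $\mu_0$ and to $\frac1M\sum_i\mu_i$.

For the other terms, we use $\ell_i\mathbf 1[\ell_i>\tau]\le\tau^{-\alpha}\ell_i^{1+\alpha}$. For $|y|\le\alpha/2$, Taylor's theorem gives
$$(1+y)^{1+\alpha}\le1+(1+\alpha)y+\tfrac12\alpha(1+3\alpha)y^2.$$
Consequently, $\mathbb E_{\mu_0}(1+\theta\xi_k^i\phi_k)^{1+\alpha}\le e^{\alpha(1+3\alpha)\theta^2/2}$.

Let $\tilde\mu_i$ be the product distribution proportional to $\mu_0\prod_k(1+\theta\xi_k^i\phi_k)^{1+\alpha}$. Its marginal on $J$ involves at most $d$ of these normalizing constants, so
$$\mu_0(x)\,\ell_i(J,x)^{1+\alpha}\le e^{d\alpha(1+3\alpha)\theta^2/2}\,\tilde\mu_i(x)\le e^{\alpha(1-8\alpha)\Gamma}\,\tilde\mu_i(x),$$
where the second inequality uses (6). Apply (11) to $\tilde\mu_i$ and average over $i$. The terms with $\ell_i>\tau$ contribute at most $B'\tau^{-\alpha}e^{\alpha(1-8\alpha)\Gamma}=B'e^{-\alpha^2\Gamma}$.

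Thus $|\langle\nu,F\rangle|\le2B'e^{-4cI}$. Together with (10), this gives
$$\|Tf-F\|_\infty\ge\langle\nu,Tf-F\rangle\ge1-4e^{-2cI}-2(4e^{cI}+6)e^{-4cI}\ge1-e^{-cI}$$
for large $I$. ■

Lemma A3 and Proposition A2 prove Theorem 2(b).

### A.5. Error Bounds

**Proof of Corollary 1** For (i), $\Pr[N>d]=0$ exactly when at most $d$ influences are positive. Apply Theorem 1(c) and the first bound of Theorem 2(a).

For (ii), inequality (3) gives $\Pr[N>2n_\epsilon]\le\epsilon^2$, so Theorem 1(c) yields the upper bound. Conversely, suppose order $d$ achieves error $\gamma\Delta\epsilon$ for all policies. Theorem 2(a) gives $\Pr[N\ge200(d+1)]\le2\epsilon$. By (3), $\Pr[N\ge400(d+1)]\le4\epsilon^2\le\epsilon$. Hence $n_\epsilon\le400(d+1)\le800d$.

For (iii), combine Theorem 1(c) with the Chernoff bound $\Pr[N>(1+\delta)I]\le e^{-\delta^2I/3}$. The lower bound is Theorem 2(b). ■

**Proof of Corollary 2** Lemma A2 needs only upper bounds on the influences. Hence (4) holds for every $(t,s)$, with the present weights and with $W=W^\pi$. We may assume $W>0$. Define
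$$\tilde h_J=h_J\,\mathbf 1\big[\,|J|\le d,\ |h_J|\le W/\epsilon\,\big].$$
By (4), each of the two truncations changes the mean of $h_{\mathcal J}(a^{\mathcal J})$ by at most $\epsilon W$.

The variables $\tilde h_{J_m}(a^{J_m})$ are independent, have variance at most $W^2$, and lie within $2W/\epsilon$ of their mean. By Bernstein's inequality, their average deviates from its mean by more than $\epsilon W$ with probability at most $2e^{-3M\epsilon^2/10}$. A union bound over $(t,s,a)$ proves the first claim, with $F=G+\frac\gamma M\sum_m\tilde h_{J_m}$.

If $Q^\pi=Q^*$, each greedy action has $Q^*$-value within $6\gamma W\epsilon$ of the maximum. Summing over the $H$ steps proves the second claim. ■

**Proof of Proposition 2** We truncate square roots of densities, an idea from quantum query complexity (van Dam, 1998; Beals et al., 2001). Choose $\omega\in(0,\pi/4)$ with $\sin2\omega=\rho$, and put
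$$\chi_a(z)=\prod_k(\cos\omega+a^kz^k\sin\omega).$$
Then $\chi_a^2$ is the density of $Z$ given $a$, relative to the uniform law. With expectations and norms taken under that law, $Q_0^\pi(s,a)=r(s,a)+\mathbb E[V_1^\pi\chi_a^2]$, and $|V_1^\pi|\le1$.

Let $\tilde\chi_a$ keep the monomials of $\chi_a$ that have degree at most $\ell$ in $z$. Parseval's identity gives
$$\|\tilde\chi_a\|_2\le\|\chi_a\|_2=1,\qquad\|\chi_a-\tilde\chi_a\|_2^2=\Pr[\mathrm{Bin}(K,\sin^2\omega)>\ell].$$
The function $r+\mathbb E[V_1^\pi\tilde\chi_a^2]$ has order at most $2\ell$ in $a$. By Cauchy–Schwarz, its error is at most $\|\chi_a-\tilde\chi_a\|_2\|\chi_a+\tilde\chi_a\|_2\le2\|\chi_a-\tilde\chi_a\|_2$. Finally, $\sin^2\omega=(1-\sqrt{1-\rho^2})/2$. ■
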